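# Characterising the Values of Weighted Timed Games with Non-Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a weighted timed game is the infimum of the costs at which a controller can force a visit to a goal. Comparing it with a given threshold is known to be undecidable, even with two clocks and non-negative weights.

We determine what the value of a turn-based game with non-negative weights can be. The finite values are exactly the non-negative upper semicomputable reals. We also describe the value as a function of clocks $1>x_1>\dots>x_n>0$, when auxiliary clocks are allowed. At any fixed positive rational distance from the boundary of this region, the finite value functions are exactly the non-negative upper semicomputable functions that obey one inequality: stretching the gaps between clocks by a factor of at most $\lambda$ multiplies the value by at most $\lambda$. For Lipschitz functions, the same description holds on the whole region.

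With thirteen clocks and weights in $\{0,1\}$, it follows that every non-trivial property of finite values is undecidable, and that deciding whether the value is $0$ is $\Pi^0_2$-complete. With eight clocks, no algorithm distinguishes value $0$ from value $1$.

## 1 Introduction

Alur and Dill's timed automata [2] describe a real-time system by a finite control together with clocks that can be tested and reset. In a *weighted timed game* (WTG) [1, 5], two players share the locations of such an automaton, and both waiting and moving have a price. Player Min, the controller, wants to reach a goal cheaply, and player Max, the environment, opposes her. The *value* is the infimum of the costs that Min can guarantee. The *value function* gives this infimum for each initial clock valuation.

The *Value Problem* asks whether the value is at most a given rational. The *Existence Problem* asks whether some strategy actually meets that threshold. Both are undecidable with non-negative weights: see [8, 4] for the Existence Problem, and Bouyer, Jaziri and Markey [6] for the Value Problem. Guilmant, Ouaknine, Vialard and Wuttke [13] recently showed that two clocks suffice for the latter.

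Several restrictions make the value computable. One is to allow a single clock [7, 18]. Another is divergence, which keeps the weights of cycles away from $0$ [5, 9]. Almost divergent games also admit cycles of weight exactly $0$. Their value can be computed with two clocks [13], and approximated with any number of clocks [6, 10]. Vialard and Ouaknine [21] approximate the value of time-bounded games. In general approximation is impossible, by a reduction of Guilmant and Ouaknine [12] that uses negative weights.

| Class of WTGs | Value Problem | Approximation |
|---|---|---|
| One clock | Decidable [7, 18] | Exact value computable |
| Divergent | Decidable [5, 9] | Exact value computable |
| Almost divergent, two clocks | Decidable [13] | Exact value computable |
| Almost divergent | Undecidable [6] | Possible [6, 10] |
| Time-bounded | Undecidable [13] | Possible [21] |
| Weights in $\mathbb Z$ | Undecidable | Impossible [12] |
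| Weights in $\mathbb N$ | **$\Pi^0_2$-complete at every threshold $\ge0$** (13 clocks) | **Impossible even for $0$ versus $1$** (8 clocks) |

*Table 1. Earlier results, with consequences of this paper in bold.*

These results leave open what a value can be. The reductions of [6, 13] use a positive threshold, and their games belong to approximable classes. They do not tell us whether one can decide if Min can make the cost arbitrarily small. Nor do they tell us whether value functions have some structure, beyond the decidable classes, that an algorithm could exploit.

### Contributions

We answer both questions for turn-based games with non-negative weights and sufficiently many clocks.

**Value functions.** Every finite value function is upper semicomputable and satisfies a *stretch inequality*. We show that nothing else is true of value functions away from the boundary of the region $1>x_1>\dots>x_n>0$. Every non-negative function with these two properties is realised there by a game with $6n+13$ clocks and weights in $\{0,1\}$. If the function is Lipschitz, it is realised on the whole region (Theorem 16). We do not classify non-Lipschitz behaviour at the boundary.

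**Values.** For $n=0$, the finite values are exactly the non-negative upper semicomputable reals, effectively in both directions (Corollary 19). This gives an analogue of Rice's theorem for values, and the exact degree of the Value Problem (Corollary 20).

**Threshold zero.** With eight clocks, it is undecidable whether the value is $0$ or $1$, given that it is one of the two (Theorem 4). The Existence Problem at threshold $0$ is decidable, so the two problems separate there.

All three results rest on one construction (Proposition 8). It shows that a game controlled by an arbitrary algorithm, with a single payment at the end, can be run inside an ordinary WTG at arbitrarily small extra cost.

Some ingredients are borrowed. Storing a number in a periodically reset clock is classical [14], as is checking a linear relation through the cost [8, 4, 13]. Having one player supply successors that the other may challenge appears in work on register games [11]. Our restarts resemble those of Mayr's lossy counter machines [16]. Section 4 uses automorphisms of the time line, as in [3], and Lemma 18 is a variant of known representations of monotone homogeneous functions [19].

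## 2 Definitions

Let $\mathcal X$ be a finite set of clocks. A **valuation** is a map $\nu:\mathcal X\to\mathbb R_{\ge0}$. A **guard** is a conjunction of constraints $x\bowtie m$, with $x\in\mathcal X$, $m\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Definition 1.** A (turn-based) **WTG with non-negative weights** consists of:

- a finite set of locations, each belonging to Min or to Max, with an initial location $\ell_0$ and a set of goal locations;
- a finite set of clocks;
- finitely many transitions, each with a non-goal source, a guard, a set of clocks to reset, and a target;
- a weight in $\mathbb N$ for each location and each transition.

It is a **$\{0,1\}$-WTG** if locations have weight $0$ or $1$ and transitions have weight $0$.

From now on, all WTGs have non-negative weights.

A **move** from a configuration $(\ell,\nu)$ consists of a delay $d\ge0$ and a transition from $\ell$ whose guard holds in $\nu+d$. It leads to the target location, with the valuation obtained from $\nu+d$ by applying the resets. Its weight is $d$ times the weight of $\ell$, plus the weight of the transition. The owner of $\ell$ chooses the move. As in [13], we assume that every non-goal configuration has a move.

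A **play** is a maximal sequence of moves. Its **cost** is the sum of their weights if it reaches a goal, and $+\infty$ if it is infinite. Strategies may depend on the whole history. Min **guarantees** $v$ if she has a strategy all of whose plays cost at most $v$. Max guarantees $v$ if he has a strategy all of whose plays cost at least $v$. We write $\mathsf{Val}(\ell,\nu)$ for the infimum of the costs that Min guarantees from $(\ell,\nu)$. The **value** of the game is $\mathsf{Val}(\ell_0,\mathbf 0)$.

Define $\mathsf{opt}_k$ like $\mathsf{Val}$, but with cost $+\infty$ for plays of more than $k$ moves. These are the functions computed by value iteration [1]. They are non-increasing in $k$ and vanish at goals. At a non-goal configuration $\kappa$ of Min,

$$\mathsf{opt}_{k+1}(\kappa)=\inf\{\,w+\mathsf{opt}_k(\kappa') : \text{some move of weight } w \text{ leads from }\kappa\text{ to }\kappa'\,\}.$$

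At a configuration of Max, the same holds with a supremum.

We parametrise valuations by the gaps between clocks. For $n\ge0$ and $\delta>0$, let

$$\Delta_n=\Big\{a\in\mathbb R_{>0}^{n+1}: a_0+\dots+a_n=1\Big\},\qquad \Delta_n^\delta=\{a\in\Delta_n: a_i\ge\delta\text{ for all }i\}.$$

For vectors, $|\cdot|$ denotes the $\ell^1$ norm, and Lipschitz constants refer to this norm.

**Definition 2.** Consider a WTG whose clocks include $x_1,\dots,x_n$. For $a\in\Delta_n$, let $\nu_a(x_j)=a_j+\dots+a_n$, and let $\nu_a$ be $0$ on all other clocks. The **value function** of the game on $\Delta_n$ is $a\mapsto\mathsf{Val}(\ell_0,\nu_a)$.

Thus $\nu_a$ ranges over the region $1>x_1>\dots>x_n>0$. The set $\Delta_0$ is a single point, and a value function on it is just a value.

**Definition 3.** Let $f$ be a real function on $\Delta_n$ or $\Delta_n^\delta$.

- It is **stretch-bounded** if $f(b)\le\lambda(a,b)\,f(a)$ for all $a,b$ in its domain, where $\lambda(a,b)=\max_i b_i/a_i$.
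- It is **upper semicomputable** if some algorithm enumerates the pairs $(b,t)$ such that $b$ is a rational point of the domain and $t>f(b)$ is rational. Such an algorithm is a **presentation** of $f$.

Likewise, a presentation of a real number is an algorithm that enumerates the rationals above it, and a real is upper semicomputable if it has a presentation.

## 3 Undecidability at threshold zero

**Theorem 4.** From a deterministic two-counter machine $\mathcal M$, one can compute a $\{0,1\}$-WTG with eight clocks whose value is $0$ if $\mathcal M$ halts from zero counters, and $1$ otherwise.

Halting is undecidable for these machines [17]. Hence the value cannot be approximated within an additive error below $1/2$, or within any multiplicative factor.

### 3.1 Overview of the reduction

In [6, 13], Min simulates the machine and Max may punish her errors. A punishment has a fixed base cost, and the extra charge for an error becomes tiny in long computations. Neither feature is acceptable when the value has to be $0$ or $1$.

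Instead, we give Min a debt: an interval $[B,1]$ that she can pay off at a fixed rate. She avoids paying it if a simulation of the machine reaches its end. The simulation uses real-valued registers, and it is Max who performs their increments and decrements.

Min may object to any of these steps. An objection pays off part of the debt and restarts the simulation. It costs the full rate if the step had size exactly $1$, and a small fraction of that rate if the step was very short or very long. So if Max keeps taking extreme steps, Min clears the debt almost for free.

To keep her cost of order $1/R$, Min accepts every step of size between $1/R$ and $R$. The simulation must therefore survive errors by an arbitrarily large factor $R$. We achieve this by storing a counter value $c$ as roughly $\theta^{2c}$, where Min chooses $\theta$ after fixing $R$.

### 3.2 Clocks as pebbles

We describe our games in a small programming language.

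**Definition 5.** A **pebble game** has finitely many pebbles, each with a position in $[0,1]$. Among them, $n$ are *inputs*. We identify a pebble with its position, and call the pebbles and the constants $0,1$ *markers*. The game is a finite program with the following instructions:

1. A specified player chooses the next line from a finite list.
2. Branch according to whether $u<v$, for markers $u,v$.
3. A specified player places a non-input pebble $u$ in an interval whose ends are markers other than $u$. Each end may be open or closed. If the interval is empty, nothing happens.
4. Pay $[u,v]$, which adds $|v-u|$ to the cost.
5. Stop.

We write $u:=v$ for a placement in $[v,v]$. On input $a\in\Delta_n$, the $j$-th input pebble lies at $a_0+\dots+a_{j-1}$, and all other pebbles start at $1$. Infinite plays cost $+\infty$.

**Lemma 6.** From a pebble game with $k$ pebbles, one can compute a $\{0,1\}$-WTG with $k+1$ clocks such that, for every $a\in\Delta_n$, whatever a player guarantees on input $a$ is also guaranteed by that player from $(\ell_0,\nu_a)$.

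*Proof.* Use a clock $x_u$ for each pebble $u$, with $x_1,\dots,x_n$ for the inputs, and one further clock $z$. Locations record the current line and the ordering of the markers, including ties. Between instructions we maintain

$$z=0,\qquad x_u=2-u\quad\text{for every pebble }u.\tag{1}$$

From $\nu_a$, a transition with guard $z=1$ that resets $z$ establishes (1). Choices, tests and stops are transitions with guard $z=0$.

Payments and placements each take a *lap* of two time units. Let $Z_0<\dots<Z_m$ be the classes of markers with equal positions, so that $0\in Z_0$ and $1\in Z_m$. A lap is a chain of transitions $e_0,\dots,e_{m+1}$:

- $e_0$ has guard $z=0$, and $e_m$ has guard $z=1$;
- for $0<i<m$, $e_i$ has guard $x_v=2$ for some pebble $v\in Z_i$;
- for $i\le m$, $e_i$ resets the clocks of the pebbles in $Z_i$;
- $e_{m+1}$ has guard $z=2$ and resets $z$.

For $i\le m$, the transition $e_i$ fires exactly when $z$ equals the position of $Z_i$. All delays are forced, and (1) holds again after the lap. To pay $[u,v]$, give weight $1$ to the locations between the transitions for the classes of $u$ and $v$. All other weights are $0$.

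To place $u$, form the classes without $u$. At $z=0$, the player selects a class, or an open interval between consecutive classes, that lies in the permitted interval.

- If the player selects $Z_i$, then $e_i$ also resets $x_u$.
- If the player selects the interval between $Z_i$ and $Z_{i+1}$, we insert a location of that player after $e_i$, with an outgoing transition that resets $x_u$. Its guard says that time has passed since $e_i$: this is $z>0$ if $i=0$, and $x_v>0$ for some $v\in Z_i$ otherwise. It also says that $e_{i+1}$ is not yet due: this is $z<1$ if $i+1=m$, and $x_v<2$ for some $v\in Z_{i+1}$ otherwise.

Locations with a forced move belong to Min. The plays of the two games then correspond, with the same choices and costs.

Finally, we remove deadlocks at unreachable valuations. Add an unguarded transition from each non-goal location of Min to a non-goal sink with a self-loop, and from each location of Max to the goal. The former gives cost $+\infty$. The latter ends the play at no further cost, since Max's locations have weight $0$. Neither helps the player who takes it. ∎

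**Definition 7.** A **counter game** is defined like a pebble game, with two changes.

- It has two counters $c_1,c_2$, initially $0$. An instruction may increment a counter, or branch on whether it is zero and decrement it if it is not.
- Instructions 4 and 5 are replaced by *settle $\varphi$*, where $\varphi$ is a fixed finite sum of distances between markers. This ends the game with cost $\varphi$.

Minsky's simulation of many counters by two [17] replaces each counter instruction by a terminating deterministic subroutine. It leaves our other instructions untouched. A counter game can therefore run any algorithm between its pebble instructions.

**Proposition 8.** From a counter game $\mathcal P$ with $k$ pebbles and an integer $K\ge1$, one can compute a pebble game $\mathcal P^K$ with $k+7$ pebbles and the same inputs. On every input:

1. If Max guarantees $v\le K$ in $\mathcal P$, then he guarantees $v$ in $\mathcal P^K$.
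2. If Min has a strategy in $\mathcal P$ whose plays settle within a bounded number of instructions, at cost at most $v$, then she guarantees $v+\varepsilon$ in $\mathcal P^K$ for every $\varepsilon>0$.
3. Min guarantees $K$ in $\mathcal P^K$.

The seven new pebbles are $B$, a temporary pebble $W$, and five *registers* $H,X_1,X_2,J,S$. The game $\mathcal P^K$ is played in rounds, and $B$ moves only when a round ends.

### 3.3 Controlling the size of a step

During a round, $B<1$ and every register $u$ lies in $(B,1]$. Its **content** is

$$\langle u\rangle=\log_2\frac{1-B}{u-B}\ \ge 0 .$$

Contents can be compared with each other and with $0$ by comparing positions. We *clear* a register by $u:=1$.

The following two modules, called **steps**, increase and decrease a content. The second is used only when $\langle u\rangle>0$.

- $\mathsf{up}(u)$: Max places $W$ in $(B,u)$; run $\mathsf{check}(W,u)$; set $u:=W$.
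- $\mathsf{down}(u)$: Max places $W$ in $(u,1]$; run $\mathsf{check}(u,W)$; set $u:=W$.

In $\mathsf{check}(p,p')$ we have $B<p<p'$, and Min has three options:

- *accept*, and continue at no cost;
- *object* by paying $[B,p]$ a total of $2K$ times;
- *object* by paying $[p,p']$ a total of $2K$ times.

After either objection, we set $B:=p'$ and start a new round. The **size** of the step is $\langle p\rangle-\langle p'\rangle$, which is the absolute change of content that Max proposes.

**Lemma 9.** Let $R\ge2$. Consider a step on a register whose content before the step is $\xi$.

1. If its size is $1$, each objection costs exactly $K(p'-B)$.
2. If its size is outside $[1/R,R]$, some objection costs at most $\frac{2K}{R}(p'-B)$.
3. An objection multiplies $1-B$ by at most $1-2^{-\xi}$.

*Proof.* If the size is $\sigma$, then $p-B=2^{-\sigma}(p'-B)$. The two objections therefore cost

$$2K\,2^{-\sigma}(p'-B)\qquad\text{and}\qquad 2K(1-2^{-\sigma})(p'-B).$$

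This proves the first item. For the second, $\sigma>R$ gives $2^{-\sigma}<1/R$, while $\sigma<1/R$ gives $1-2^{-\sigma}\le\sigma<1/R$. For the third, $p'$ is at least the old position of the register, so $p'-B\ge2^{-\xi}(1-B)$. ∎

### 3.4 Controlling counters with imprecise steps

For $X\in\{X_1,X_2\}$, the next two modules multiply and divide the content of $X$ by roughly that of $H$.

```
Mul(X):  clear S
         while <X> > 0:
             down(X); clear J
             while <J> < <H>:
                 up(J); up(S)
         X := S

Div(X):  clear S
         while <X> > 0:
             up(S); clear J
             while <J> < <H> and <X> > 0:
                 up(J); down(X)
         X := S
```

We translate the counter instructions as follows:

- an increment of $c_i$ becomes two calls of $\mathsf{Mul}(X_i)$;
- the test $c_i=0$ becomes the test $\langle X_i\rangle<\langle H\rangle$;
- a decrement of $c_i$ becomes two calls of $\mathsf{Div}(X_i)$.

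The simulation starts from cleared registers with an **initialisation**: run $\mathsf{up}(X_1)$ and $\mathsf{up}(X_2)$, and then let Min place $H$ in $(B,X_1)$. She can thus choose any content $\langle H\rangle>\langle X_1\rangle$.

The following two lemmas describe a round up to its end, which may be an objection.

**Lemma 10.** Max can give every step size $1$. If he does, all zero tests are answered correctly, wherever Min places $H$.

*Proof.* With steps of size $1$, the contents of $X_1,X_2,J,S$ are integers. So a step down of size $1$ is available whenever one of these contents is positive, and a step up of size $1$ is always available.

After initialisation, $\langle X_1\rangle=\langle X_2\rangle=1<\langle H\rangle$. Let $h=\lceil\langle H\rangle\rceil\ge2$. Then $\mathsf{Mul}$ maps a content $\xi$ to $\xi h$, and $\mathsf{Div}$ maps it to $\lceil\xi/h\rceil$. By induction, $\langle X_i\rangle=h^{2c_i}$ between instructions, and each test is correct because $1<\langle H\rangle<h^2$. ∎

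**Lemma 11.** Let $R\ge2$ and $N\ge1$ be integers, and let $\theta=(2R^3)^{2N+1}$. Suppose that Min accepts only steps of size in $[1/R,R]$. Then she can choose $\langle H\rangle=\theta$. If she does, the following hold during the initialisation and the first $N$ simulated instructions:

1. every module terminates or is interrupted by an objection;
2. all zero tests are answered correctly;
3. every register has content at most $\theta^{2N+1}$.

*Proof.* After the first two steps, $\langle X_1\rangle$ and $\langle X_2\rangle$ lie in $[1/R,R]$. Since $R<\theta$, the choice of $H$ is legal.

Raising $J$ from $0$ to at least $\theta$ takes between $\theta/R$ and $R\theta$ accepted steps. Consider a module called with $\langle X\rangle=\xi>0$, and let $\xi'$ be its result.

The outer loop of $\mathsf{Mul}$ runs between $\xi/R$ and $R\xi$ times. Each iteration adds between $\theta/R^2$ and $R^2\theta$ to the content of $S$. Hence

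$$\xi\theta/R^3\le\xi'\le R^3\xi\theta.\tag{2}$$

Each outer iteration of $\mathsf{Div}$ removes at most $R^2\theta$ from the content of $X$, and each but the last removes at least $\theta/R^2$. So there are between $\xi/(R^2\theta)$ and $R^2\xi/\theta+1$ iterations, and

$$\xi/(R^3\theta)\le\xi'\le R^3\xi/\theta+R.\tag{3}$$

These counts prove item 1. The upper bounds in (2) and (3) also bound $\langle S\rangle$ throughout the call, even if it is interrupted.

Let $\Gamma_j=R(2R^3)^j$, so that $\Gamma_j<\theta$ for $j\le2N$. Suppose that $j\le2N$ calls on $X_i$ have been completed, and let $e$ be the number of multiplications among them minus the number of divisions. We prove item 2 by induction, together with the invariant

$$e\ge0,\qquad \theta^e/\Gamma_j\le\langle X_i\rangle\le\Gamma_j\,\theta^e.\tag{4}$$

The invariant holds initially, and $\mathsf{Mul}$ preserves it by (2). Since earlier tests were correct, $\mathsf{Div}$ is called only when $e\ge1$. It then preserves (4) by (3), because

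$$R^3\Gamma_j\theta^{e-1}+R\le\Gamma_{j+1}\theta^{e-1}.$$

At a test, $e=2c_i$. If $c_i=0$, then $\langle X_i\rangle\le\Gamma_j<\theta$. Otherwise $\langle X_i\rangle\ge\theta^2/\Gamma_j>\theta$. So the test is correct.

Finally, $e\le2N$, so the contents of $X_1,X_2,S$ never exceed $\theta^{2N+1}$. Those of $H$ and $J$ never exceed $\theta+R$. ∎

### 3.5 Combining modules

The game $\mathcal P^K$ first sets $B:=0$. Each round then runs as follows.

1. If $B=1$, stop. Otherwise Min may *quit*: she pays $[B,1]$ a total of $K$ times, and the game stops.
2. Move every pebble other than $B$ and the inputs to $1$.
3. Run the initialisation.
4. Run $\mathcal P$ from its first line, with its counter instructions translated. At a settlement, pay each of its terms and stop.

*Proof of Proposition 8.* For item 3, Min quits at once.

**Max's strategy.** Max gives every step size $1$. In each round, he follows his strategy for $\mathcal P$ from the beginning. By Lemma 10, the simulated history is a genuine history of $\mathcal P$. A settlement therefore costs at least $v$.

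By Lemma 9(1), the objections made before any given round cost exactly $KB$ in total. So a play that stops in line 1 of a round costs $KB+K(1-B)=K\ge v$. All remaining plays are infinite and cost $+\infty$. This proves item 1.

**Min's strategy.** Suppose that her strategy for $\mathcal P$ settles within $N$ instructions. Choose an integer $R\ge2$ with $3K/R\le\varepsilon$, and take $\theta$ from Lemma 11. Min plays as follows:

- At the start of a round, she quits if $1-B\le1/R$.
- She accepts steps of size in $[1/R,R]$, and makes the cheaper objection to all others.
- She chooses $\langle H\rangle=\theta$.
- In each round, she follows her strategy for $\mathcal P$ from the beginning.

By Lemma 11, each round that passes line 1 ends after finitely many instructions. It ends in an objection, or in a settlement of cost at most $v$.

By Lemmas 9(3) and 11(3), each objection multiplies $1-B$ by at most $1-2^{-\theta^{2N+1}}$. This constant is less than $1$, so the number of rounds is bounded and the play is finite.

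The pebble $B$ advances by at most $1$ in total. By Lemma 9(2), all objections together therefore cost at most $2K/R$. The final payment is at most $v$ for a settlement, and at most $K/R$ for quitting. The total is at most $v+3K/R\le v+\varepsilon$, which proves item 2. ∎

*Proof of Theorem 4.* Regard $\mathcal M$ as a counter game with no pebbles that settles the empty sum when it halts. Apply Proposition 8 with $K=1$, and then Lemma 6. This gives seven pebbles and eight clocks.

If $\mathcal M$ halts, item 2 shows that the value is $0$. Otherwise the only play of the counter game is infinite, so Max guarantees $1$ in it. Items 1 and 3 then show that the value is $1$. ∎

**Remark 12.** It is decidable whether Min guarantees cost exactly $0$. Using one extra clock to detect positive delays, redirect every move of positive weight to a sink. What remains is a timed reachability game, which can be solved [15].

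## 4 Interlude: Regions, stretching and value iteration

We now prove the two properties that all value functions share. Fix a WTG, and an integer $M\ge1$ that bounds the constants in its guards. We do not assume that clocks are bounded.

A clock is *active* in $\nu$ if its value is at most $M$. Two valuations lie in the same **region** [2] if they have the same active clocks and agree on:

- the integer parts of the active clocks;
- the ordering of their fractional parts;
- which of these fractional parts are zero.

There are finitely many regions. The fractional parts of the active clocks cut $[0,1]$ into intervals of positive length, which we call the **gaps** of $\nu$. For $\nu,\nu'$ in the same region, let $\lambda(\nu,\nu')$ be the largest ratio of the length of a gap of $\nu'$ to that of the corresponding gap of $\nu$. Then $\lambda(\nu,\nu')\ge1$, and $\lambda(\nu_a,\nu_b)=\lambda(a,b)$.

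**Lemma 13.** Let $V$ be $\mathsf{Val}$ or some $\mathsf{opt}_k$. If $\nu,\nu'$ lie in the same region, then $V(\ell,\nu')\le\lambda(\nu,\nu')\,V(\ell,\nu)$.

*Proof.* Write $\lambda=\lambda(\nu,\nu')$. Let $\psi$ be the increasing bijection of $[0,1]$ that maps each gap of $\nu$ affinely onto the corresponding gap of $\nu'$. Extend it to $\mathbb R$ by $\psi(s+1)=\psi(s)+1$, and put $\phi(s)=-\psi(-s)$. Then $\phi$ is an increasing $\lambda$-Lipschitz bijection of $\mathbb R$, and

$$\phi(0)=0,\qquad\phi(s+1)=\phi(s)+1,\qquad\phi(-\nu(x))=-\nu'(x)\quad\text{for every active }x.$$

Describe a history by its transitions and their dates, starting at date $0$. Regard an initially active clock $x$ as having been reset at date $-\nu(x)$.

At date $s$, a clock last reset at date $s_0$ satisfies $x\bowtie m$ exactly when $s\bowtie s_0+m$. This is equivalent to $\phi(s)\bowtie\phi(s_0)+m$. An initially inactive clock exceeds $M$ until its first reset, whether we start from $\nu$ or from $\nu'$.

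Applying $\phi$ to all dates is therefore a bijection between the histories from $(\ell,\nu)$ and those from $(\ell,\nu')$. It preserves prefixes and transitions, so it transports strategies. It multiplies each delay by at most $\lambda$. Since weights are non-negative and $\lambda\ge1$, it multiplies each cost by at most $\lambda$. ∎

Convergence of value iteration needs care. It can fail with negative weights [21], and Monmege, Parreaux and Reynier [18] point out a gap in earlier arguments for non-negative weights. We therefore give a proof.

**Proposition 14.** $\mathsf{Val}=\inf_k\mathsf{opt}_k$.

*Proof.* Let $U=\inf_k\mathsf{opt}_k$. Clearly $\mathsf{Val}\le U$. If Min has a move of weight $w$ from $\kappa$ to $\kappa'$, the recurrence for $\mathsf{opt}_k$ gives $U(\kappa)\le w+U(\kappa')$.

Now let $\kappa$ be a non-goal configuration of Max, and let $Q$ be the supremum of $w+U(\kappa')$ over his moves. We claim that $U(\kappa)\le Q$. We may assume that $Q$ is finite. Since $U\ge0$, all his moves then have weight at most $Q$.

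Take a real $\alpha<U(\kappa)$. For every $k$, Max has a move of some weight $w_k$ to some $(\ell_k,\nu_k)$ with

$$w_k+\mathsf{opt}_k(\ell_k,\nu_k)>\alpha .$$

Choose an infinite set $I$ of indices along which $\ell_k$ is a fixed location $\ell$, the $\nu_k$ lie in one region, and $w_k$ and the length of every gap converge.

Given $\varepsilon>0$, fix $j\in I$ such that $\lim_{k\in I}w_k\le w_j+\varepsilon$, and such that each limiting gap length is at most $1+\varepsilon$ times the corresponding length in $\nu_j$. This holds for all large $j$, and is automatic for a gap whose length tends to $0$. By Lemma 13, for $k\in I$,

$$\alpha<w_k+\lambda(\nu_j,\nu_k)\,\mathsf{opt}_k(\ell,\nu_j).$$

Letting $k$ tend to infinity in $I$ gives

$$\alpha\le w_j+\varepsilon+(1+\varepsilon)\,U(\ell,\nu_j)\le\varepsilon+(1+\varepsilon)Q.$$

As $\alpha$ and $\varepsilon$ were arbitrary, the claim follows.

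Finally, consider any configuration $\kappa_0$ and any real $\alpha<U(\kappa_0)$. Max can maintain the invariant

$$\text{weight accumulated so far}+U(\text{current configuration})>\alpha .$$

Every move of Min preserves it, and by the claim some move of Max does. A play that reaches a goal then costs more than $\alpha$, as does every infinite play. Hence $\mathsf{Val}(\kappa_0)\ge U(\kappa_0)$. ∎

**Corollary 15.** Given a WTG, a location $\ell$ and a rational valuation $\nu$, one can enumerate the rationals greater than $\mathsf{Val}(\ell,\nu)$.

*Proof.* By Proposition 14, $\mathsf{Val}(\ell,\nu)<t$ holds exactly when, for some $k$ and some rational $t'<t$, Min can force the goal within $k$ moves at cost at most $t'$. For fixed $k$ and $t'$, this is a first-order sentence of linear real arithmetic, so it is decidable. ∎

## 5 Value functions

**Theorem 16.** Let $n\ge0$.

1. Every finite value function on $\Delta_n$ of a WTG with non-negative weights is stretch-bounded and upper semicomputable.
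2. Every function $f:\Delta_n\to\mathbb R_{\ge0}$ that is stretch-bounded, upper semicomputable and Lipschitz is the value function of a $\{0,1\}$-WTG with $6n+13$ clocks. The game can be computed from $n$, a presentation of $f$ and an integer Lipschitz constant.
3. Let $0<\delta\le1/(n+1)$ be rational. A function $f:\Delta_n^\delta\to\mathbb R_{\ge0}$ is the restriction of the value function of a WTG with non-negative weights if and only if it is stretch-bounded and upper semicomputable. A $\{0,1\}$-WTG with $6n+13$ clocks then suffices.

Item 1 and the necessity in item 3 follow from Lemma 13 and Corollary 15.

For item 2, we write $f$ as an infimum of maxima of linear forms. In a counter game, Min will select one of the maxima and Max one of its forms. The difficulty is that the coefficients are known only to the counters, whereas a settlement must be one of finitely many fixed expressions. We deal with this first.

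### 5.1 Paying a computed multiple of a gap

Call a number **admissible** if it has the form $(2+\rho)/q$, where $q\ge2$ is an integer and

$$\rho=\sum_{k=0}^{p-1}\beta_k2^{-(k+1)},\qquad\beta_k\in\{0,1\}.$$

The intervals $[2/q,3/q)$ for $q\ge2$ cover $(0,3/2)$. Thus, given rationals $y\in[0,1]$ and $\varepsilon>0$, one can find an admissible number in $[y,y+\varepsilon]$ by search.

Let $u<v$ be markers that never move, and let $\alpha=(2+\rho)/q$ be an admissible number held by the counters. The module $\mathsf{Scale}(u,v,\alpha)$ uses five pebbles $l,r,m,s,s'$. It pays nothing, and *returns* an expression to be paid later.

**Phase 1.** Set $l:=u$, and repeat the following $q-1$ times:

- Min places $r$ in $[l,v]$.
- Max either jumps to Phase 2, or sets $l:=r$ and continues.

If he never jumps, set $r:=v$ and go to Phase 2.

**Phase 2.** Min places $m$ in $[l,r]$, and we set $s:=m$. For $k=0,\dots,p-1$:

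- Min places $s'$ in $[l,r]$.
- Max either sets $s:=s'$ and continues, or ends the module, which returns

$$(m-l)+(s'-l)+2(r-s)+\beta_k(r-l).$$

If the loop finishes, the module returns $(m-l)+2(r-l)$.

Only three expressions can be returned, whatever $\alpha$ is, and each is a sum of distances between pebbles.

**Lemma 17.** Min can force the returned expression to equal $\alpha(v-u)$. Max can force it to be at least $\alpha(v-u)$.

*Proof.* Let $D=r-l$ at the start of Phase 2. By cutting equal pieces, Min obtains $D=(v-u)/q$. Max obtains $D\ge(v-u)/q$ by jumping at the first piece of at least that length. If none of the first $q-1$ pieces is that long, the remaining piece is.

In Phase 2, let $s_0=m-l$, and let $s_{k+1}$ be the value of $s'-l$ in iteration $k$. Put

$$e_k=s_{k+1}+\beta_kD-2s_k .$$

Ending in iteration $k$ returns $2D+s_0+e_k$, and finishing the loop returns $2D+s_0$.

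Min plays $s_k=D\sum_{j=k}^{p-1}\beta_j2^{-(j-k+1)}$, which lies in $[0,D]$. Then $s_0=\rho D$ and every $e_k$ is $0$, so the result is $(2+\rho)D$.

For Max, let $\gamma=\rho D-s_0$. If $\gamma\le0$, he lets the loop finish. If $\gamma>0$, he ends the module at the first $k$ with $e_k\ge\gamma$. Such an iteration must occur: in a completed loop we would have

$$\sum_{k=0}^{p-1}2^{-(k+1)}e_k=2^{-p}s_p+\rho D-s_0\ge\gamma,$$

and the coefficients on the left sum to less than $1$. In both cases the result is at least $(2+\rho)D$. ∎

### 5.2 A minimax formula

Let $f$ be as in Theorem 16(2), with Lipschitz constant $C$. Take any pair $(b_0,t_0)$ from its presentation. Since $\Delta_n$ has diameter at most $2$, we have $f\le t_0+2C$. Fix an integer $K\ge t_0+4C$. Then $K\ge1$ and $f\le K$.

Extend $f$ to $\mathbb R_{>0}^{n+1}$ by $F(a)=|a|\,f(a/|a|)$. This extension is positively homogeneous, and it has two further properties.

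- It is monotone. If $b\le a$ coordinatewise, then $\lambda(a/|a|,b/|b|)\le|a|/|b|$. Stretch-boundedness gives $F(b)\le F(a)$.
- It is $K$-Lipschitz. Indeed,

$$|F(a)-F(b)|\le(t_0+2C)\,\big||a|-|b|\big|+C\,\Big|\tfrac{|b|}{|a|}a-b\Big|\le(t_0+4C)\,|a-b|.$$

For each pair $(b,t)$ in the presentation of $f$, define the non-empty rational polytope

$$P(b,t)=\{\,y\in[0,K]^{n+1}: y\cdot b\le t\,\}.$$

**Lemma 18.** For every such pair and every $a\in\Delta_n$,

$$f(a)\le\max_{y\in P(b,t)}y\cdot a\le t+K|a-b|.$$

*Proof.* The upper bound follows from $y\cdot a=y\cdot b+y\cdot(a-b)$.

By linear programming duality, the maximum equals

$$\min_{\mu\ge0}\Big(\mu t+K\sum_i\max(a_i-\mu b_i,0)\Big).$$

For $\mu=0$, the expression is $K\ge f(a)$. For $\mu>0$, let $a'$ be the coordinatewise maximum of $a$ and $\mu b$. Then

$$f(a)\le F(a')\le F(\mu b)+K|a'-\mu b|\le\mu t+K\sum_i\max(a_i-\mu b_i,0).\qquad∎$$

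### 5.3 Realising a function

*Proof of Theorem 16(2).* The inputs and the constants $0,1$ delimit $n+1$ intervals, of lengths $a_0,\dots,a_n$. Consider the following counter game.

1. Min chooses integers $j,h\ge1$, by incrementing each until she decides to stop. The program computes the $j$-th pair $(b,t)$ in the presentation of $f$.
2. The program lists the vertices of $P(b,t)$. Max selects one of them, $y$, through finitely many binary choices.
3. For $i=0,\dots,n$, the program finds an admissible $\alpha_i\in[y_i/K,\ y_i/K+1/h]$. It runs $\mathsf{Scale}$ with coefficient $\alpha_i$ on the $i$-th interval, using five pebbles reserved for that interval. The finite control remembers the returned expression $\varphi_i$.
4. The game settles $K(\varphi_0+\dots+\varphi_n)$.

This game has $n+5(n+1)=6n+5$ pebbles. Fix an input $a$.

**Lower bound.** If Min never completes stage 1, the cost is $+\infty$. Otherwise Max selects a vertex that maximises $y\cdot a$, and follows Lemma 17. By Lemma 18, the cost is at least

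$$K\sum_i\alpha_ia_i\ge y\cdot a\ge f(a).$$

**Upper bound.** Suppose that Min fixes $j$ and $h$, and then follows Lemma 17. By Lemma 18, the cost is

$$K\sum_i\alpha_ia_i\le y\cdot a+K/h\le t+K|a-b|+K/h .$$

Since $f$ is continuous, she can bring this bound arbitrarily close to $f(a)$ by taking $b$ near $a$, $t$ near $f(b)$, and $h$ large.

Once $j$ and $h$ are fixed, only finitely many sequences of discrete choices remain, and the computations between choices terminate. The number of instructions is therefore bounded.

Now apply Proposition 8 with this $K$, recalling that $f(a)\le K$, and then apply Lemma 6. We obtain a $\{0,1\}$-WTG with $6n+13$ clocks. From $(\ell_0,\nu_a)$, Max guarantees $f(a)$, and Min guarantees $f(a)+\varepsilon$ for every $\varepsilon>0$. The value function is thus $f$. Every part of the construction is effective. ∎

*Proof of Theorem 16(3).* It remains to prove sufficiency. For $a\in\Delta_n$, define

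$$g(a)=\inf\{\,f(b)\,\lambda(b,a): b\in\Delta_n^\delta\text{ rational}\,\}.$$

We check that $g$ satisfies the hypotheses of item 2.

- It is stretch-bounded, because $\lambda(b,a')\le\lambda(b,a)\,\lambda(a,a')$.
- It is upper semicomputable, because $g(a)<t$ holds exactly when $t'\lambda(b,a)<t$ for some pair $(b,t')$ in the presentation of $f$.
- It is Lipschitz. Since $\lambda\le1/\delta$ on $\Delta_n^\delta$, the function $f$ is bounded. Every function under the infimum is then $(\sup f/\delta)$-Lipschitz.

Finally, let $a\in\Delta_n^\delta$. For every rational $b\in\Delta_n^\delta$,

$$f(a)\le f(b)\,\lambda(b,a)\le f(a)\,\lambda(a,b)\,\lambda(b,a).$$

Letting $b$ tend to $a$ gives $g(a)=f(a)$. So $g$ extends $f$, and item 2 applied to $g$ concludes the proof. ∎

### 5.4 Consequences

**Corollary 19.** A real number is the value of a WTG with non-negative weights if and only if it is non-negative and upper semicomputable. A presentation of the value can be computed from the game. Conversely, from a presentation of such a number, one can compute a $\{0,1\}$-WTG with thirteen clocks that has this value.

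*Proof.* Use Corollary 15, and Theorem 16(2) with $n=0$ and Lipschitz constant $0$. ∎

**Corollary 20.** The following hold for WTGs with non-negative weights. The hardness statements hold already for $\{0,1\}$-WTGs with thirteen clocks and finite value.

1. Let $\mathcal S$ be a set of reals that contains some, but not all, non-negative upper semicomputable reals. It is undecidable whether the value belongs to $\mathcal S$.
2. For every fixed rational $c\ge0$, deciding whether the value is at most $c$ is $\Pi^0_2$-complete.

*Proof.* For item 1, choose non-negative upper semicomputable reals $\alpha<\beta$, exactly one of which lies in $\mathcal S$. Given a machine, enumerate the rationals above $\beta$. If the machine halts, also enumerate the rationals above $\alpha$. This is a presentation of $\alpha$ if the machine halts, and of $\beta$ otherwise. Corollary 19 turns it into a game with that value.

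For item 2, the value is at most $c$ exactly when, for every $m\ge1$, the enumeration of Corollary 15 contains $c+1/m$. This is a $\Pi^0_2$ condition.

For hardness, we reduce from the $\Pi^0_2$-complete problem of whether a computably enumerable set is infinite [20]. For each $m\ge0$, start enumerating the rationals above $c+1/(m+1)$ once $m$ distinct elements of the set have appeared. This presents $c$ if the set is infinite, and a larger number otherwise. Corollary 19 completes the reduction. ∎

Item 1 applies, for example, to whether the value is an integer, a rational, an algebraic number or a computable real.

Our last consequence shows that the stretch inequality places no restriction on the shape of a Lipschitz value function, once a constant is added.

**Corollary 21.** If $f:\Delta_n\to\mathbb R$ is Lipschitz and upper semicomputable, then for every sufficiently large integer $m$, the function $f+m$ is the value function of a $\{0,1\}$-WTG with $6n+13$ clocks.

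*Proof.* Let $C$ be a Lipschitz constant, and take $m$ so large that $g=f+m\ge2C$ everywhere. For $a,b\in\Delta_n$ and $\lambda=\lambda(a,b)$,

$$|b-a|=2\sum_i\max(b_i-a_i,0)\le2(\lambda-1).$$

Hence $g(b)\le g(a)+2C(\lambda-1)\le\lambda\,g(a)$, and Theorem 16(2) applies to $g$. ∎
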